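# MADE Is Optimal: Exploration via Two Counts and No Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal exploration in reinforcement learning (RL) is usually obtained from Bernstein bonuses, which require the variance of the value function. Zhang et al. (2021) observed that their MADE bonus, built from a lifetime count and a recent count, behaves like a Bernstein bonus without using any variance. We prove that MADE attains the minimax regret $\tilde O(\sqrt{SAK})$ over $K$ episodes, with only logarithmic dependence on the horizon $H$, and we extend the guarantee to non-linear models through pseudo-counts. We then go beyond the known Bernstein guarantees. With the minimum of a few independent critics, MADE has regret $\tilde O(\sqrt{SAKv^\star}+S^2A)$, where $v^\star$ is the variance along an optimal policy alone. This requires tuning the temperature to $v^\star$, which we show is unavoidable. In fact, for every RL algorithm there is one temperature at which MADE matches its worst-case regret for all values of $v^\star$ at once. Finally, we determine the regret of MADE for every buffer length. For large $K$, the minimax rate is reached exactly when the buffer holds about $\min\{\sqrt{SAK},SAH\}$ episodes or more.

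## 1 Introduction

An exploration bonus compensates for errors in the agent's value estimates. After $N$ visits to a state-action pair, the error is of order $\sigma/\sqrt N$, where $\sigma^2$ is the variance of the Bellman target. Hoeffding bonuses replace $\sigma$ by its largest possible value and lose a polynomial factor in the horizon. Bernstein bonuses estimate $\sigma$ and are minimax optimal (Azar et al., 2017; Zhang, Ji and Du, 2021), but are difficult to carry over to neural networks.

Zhang et al. (2021) proposed MADE, whose tabular bonus is proportional to $1/\sqrt{NB}$, where $B$ counts visits in a buffer of recent experience. In their experiments it tracked the Bernstein bonus closely, and they suggested that it may capture similar structure of the environment. Their theorem concerns the optimization of a regularized objective and gives no regret bound. This leaves open whether a recent count can replace a variance, how long the buffer must be, and what is gained or lost. We answer these questions, with values scaled to $[0,1]$.

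**1. A regret bound for MADE.** We analyze the smoothed bonus

$$b_k(s,a)=\frac{\tau}{\sqrt{N_k(s,a)\,\big(\lambda+B_k(s,a)/W\big)}},\tag{1}$$

where $B_k$ is computed from the last $W$ episodes. This bonus need not be optimistic. We show that at each pair its shortfall is small on average over time (Theorem 1). The resulting regret is $\tilde O(\sqrt{SAK}+S^2A)$ in tabular MDPs. For a model class $\mathcal P$ of eluder dimension $d$, it is $\tilde O(\sqrt{dK\log|\mathcal P|}+d\log|\mathcal P|)$.

**2. Paying only for the noise of the optimal policy.** The variance-dependent regret bounds that we know of for unknown MDPs involve the policies played, or the noisiest policy. We obtain a bound that involves only an optimal policy. If that policy has a deterministic return, regret can be polylogarithmic in $K$, however noisy and close to optimal the alternatives are. A lower bound for all algorithms shows that varying $\tau$ traces the whole optimal trade-off (Theorem 2).

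**3. The exact role of the buffer.** We give matching upper and lower bounds for every buffer length (Theorem 3). They move from the Hoeffding rate to the Bernstein rate as $W$ grows. We also show where the analogy stops: no monotone two-count bonus adapts automatically to deterministic environments (Proposition 2).

## 2 Background

**Markov decision processes.** We consider a discounted MDP with state space $\mathcal S$, finite action set $\mathcal A$, initial distribution $\rho$, discount $\gamma<1$, and horizon $H=1/(1-\gamma)$. A pair $x=(s,a)$ produces an outcome $(r,s')\sim P(\cdot\mid x)$ with $r\in[0,1]$. The next state may be a terminal state $\bot$, at which all value functions vanish. Write

$$Pf(x)=\mathbb E_x f(s'),\qquad \mathcal TV(x)=\mathbb E_x[r+\gamma V(s')].$$

We assume $V^\star\le1$. This allows sparse rewards, and it covers the usual setting after rewards are multiplied by $1-\gamma$. Policies are stationary and deterministic, and all functions are assumed measurable.

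**Episodes and regret.** Each of $K\ge2$ episodes starts from a fresh draw from $\rho$. After each outcome is observed, the episode ends with probability $1-\gamma$, and it always ends at $\bot$. The symbol $\mathbb E^\pi\sum_t$ denotes the expected sum over one episode. Thus $J(\pi)=\mathbb E^\pi\sum_tr_t$ is the discounted value, with maximum $J^\star$. For a set $I$ of episodes, let

$$\mathrm{Reg}(I)=\mathbb E\sum_{k\in I}\big(J^\star-J(\pi_k)\big),\qquad \mathrm{Reg}=\mathrm{Reg}(\{1,\dots,K\}).$$

**Variance along a policy.** Fix an optimal policy $\pi^\star$ and define

$$\sigma^2(x)=\mathrm{Var}_x\big(r+\gamma V^\star(s')\big)\le1,\qquad v(\pi)=\mathbb E^\pi\sum_t\sigma^2(x_t),\qquad v^\star=v(\pi^\star).$$

Every policy has $v(\pi)\le3$ (Lemma 1).

**Notation.** Put $\bar H=\lceil3H\ln K\rceil$, $T=K\bar H$, and $L=1+\log_2T$. With probability at least $1-K^{-2}$, no episode is longer than $\bar H$. We call this the *length event*. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide constants and powers of $\log(KH)$, and also powers of $\log(SA)$ in tabular statements.

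## 3 Replacing variances by recent counts

### 3.1 Why this bonus

The following calculation motivates the proof. Suppose the agent visits $x$ at a rate of $u(x)$ per episode. A bonus $b(x)$ costs $u(x)b(x)$ in exploration. The error that it fails to cover satisfies

$$\frac{\sigma(x)}{\sqrt{N(x)}}-b(x)\le\frac{\sigma^2(x)}{4N(x)b(x)}.$$

The variances along $\pi^\star$ have a bounded sum, but the agent does not know where they lie. If it charges every pair the same price $\tau^2/(Nb)$, it is led to

$$\min_{b>0}\sum_x\Big(u(x)b(x)+\frac{\tau^2}{N(x)b(x)}\Big)=2\tau\sum_x\sqrt{\frac{u(x)}{N(x)}}.$$

The minimizer $b=\tau/\sqrt{Nu}$ is the MADE bonus. Up to normalization, the minimum is the MADE regularizer.

### 3.2 Pseudo-counts and backups

**Definition 1.** A *pseudo-count* assigns to each pair $x$ and finite multiset of pairs $\mathcal D$ a number $\mathsf N(x;\mathcal D)\in[0,|\mathcal D|]$ such that

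$$\mathsf N(x;\mathcal D\uplus\mathcal D')\ge\mathsf N(x;\mathcal D)+\mathsf N(x;\mathcal D').$$

Its *dimension* $d$ is the largest length of a sequence with $\mathsf N(x_i;\{x_1,\dots,x_{i-1}\})<1$ for all $i$.

Ordinary counts have dimension $SA$. Let $N_k(x)$ be the pseudo-count computed from all episodes before $k$. Let $B_k(x)$ be the one computed from the last $\min\{W,k-1\}$ of them.

A *backup* $\widehat{\mathcal T}_k$ is an estimate of $\mathcal T$ from past episodes. It maps each $V:\mathcal S\to[0,1]$ to a nonnegative function on $\{x:N_k(x)\ge1\}$, and it is a $\gamma$-contraction in the supremum norm. Set

$$\omega_V(x)=\tfrac15\mathrm{Var}_x\big(\gamma(V-V^\star)(s')\big).$$

**Definition 2.** Let $\beta,\beta'\ge1$. A backup is *$(\beta,\beta')$-calibrated* if, with probability at least $1-1/K$, for all $k\le K$, all $V$, and all $x$ with $N_k(x)\ge1$,

$$|\widehat{\mathcal T}_kV-\mathcal TV|(x)\le\sigma(x)\sqrt{\frac{\beta}{N_k(x)}}+\omega_V(x)+\frac{\beta'}{N_k(x)}.\tag{2}$$

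It is *conservative* if, on the same event, $\widehat{\mathcal T}_kV-\mathcal TV\le\omega_V+\beta'/N_k$.

The agent never computes $\sigma$ or $\omega_V$. Sections 4 and 5 verify these conditions for sample means, maximum likelihood, and minima over ensembles.

### 3.3 The algorithm and its regret

> **Algorithm 1 (MADE).** Inputs: temperature $\tau>0$, smoothing $\lambda\ge0$, buffer length $W\ge1$. For $k=1,\dots,K$:
>
> 1. Compute $b_k$ from (1), and set $b_k^+=\max\{b_k,\ \min(1,2\beta'/N_k)\}$.
> 2. Solve $V_k=\min\{1,\max_aQ_k(\cdot,a)\}$, where $Q_k=\widehat{\mathcal T}_kV_k+b_k^+$ if $N_k\ge1$ and $Q_k=\infty$ otherwise.
> 3. Run a policy $\pi_k$ that is greedy for $Q_k$ for one episode.

Step 2 has a unique solution by contraction.**Theorem 1.** *Suppose the pseudo-count has dimension $d$ and the backup is $(\beta,\beta')$-calibrated. Take any $\tau$ and $W$, and set $\lambda=\tau^2/(8\beta)$. Let $I$ consist of $n$ consecutive episodes, and put $F=n/(W+d)$. For every policy $\pi$,*

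$$\mathrm{Reg}(I)\le8n\big(J^\star-J(\pi)\big)+\tilde O\Big(\tau d\sqrt{n+W}+\frac{\beta v(\pi)}{\tau}\sqrt n+d\min\{F,\sqrt{\beta HF}\}+\beta'd+\mathcal E\Big),$$

*where $\mathcal E=0$ if the backup is conservative and $\mathcal E=\sqrt{\beta dn}$ otherwise.*

The proof is in Appendix A. With $\pi=\pi^\star$, $\tau=\sqrt{\beta/d}$, and $W=\lceil dH\rceil$, the regret is $\tilde O(\sqrt{\beta dn}+\beta'd)$ on every interval of length $n\ge W$. In our examples, these parameters depend on $K$ only through logarithms.

**Remark 1.** The second term of $b_k^+$ plays the role of the $1/N$ term in a Bernstein bonus. We call the algorithm *plain MADE* when $b_k$ is used in place of $b_k^+$. Since $B_k\le N_k$, the choice of $\lambda$ in Theorem 1 gives

$$b_k\ge\min\big\{2\sqrt{\beta/N_k},\ \tau\sqrt{W/2}\,/N_k\big\}.\tag{3}$$

Hence the two algorithms coincide when $\beta'=\beta$ and $\tau^2W\ge8\beta^2$.

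## 4 A tabular study

Here $\mathsf N$ is the ordinary count, and there are $S$ states and $A$ actions. The *mean backup* averages $r_i+\gamma V(s_i')$ over the outcomes observed at $x$. The *min-of-means backup* deals these outcomes in turn into $M=\Theta(\log(SAT))$ groups and returns the smallest group average. It returns zero while some group is empty. All proofs for this section are in Appendix B.

**Proposition 1.** *Both backups are calibrated with $\beta=\tilde O(1)$ and $\beta'=\tilde O(S)$. The min-of-means backup is conservative.*

### 4.1 Noise away from the optimal policy

For an algorithm $\mathsf A$ and $v\in[0,1]$, let $R_{\mathsf A}(v)$ be its worst-case regret over tabular MDPs with $v^\star\le v$.

**Theorem 2.**

*(a) Let $\alpha\ge SA$. Run MADE with the min-of-means backup, $\tau=\alpha/(SA\sqrt K)$, $\lambda=\tau^2/(8\beta)$, and any $W\in[SAK/\alpha,K]$. In every MDP,*

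$$\mathrm{Reg}=\tilde O\Big(\alpha+\frac{SAKv^\star}{\alpha}+S^2A\Big).$$

*(b) Let $S\ge8$, $A\ge2$, and $H\ge2\log_2S$. There is an absolute constant $c>0$ such that every algorithm satisfies*

$$R_{\mathsf A}(v)\ge\frac{c\,SAKv}{R_{\mathsf A}(0)+SA}\qquad\text{for all }v\in[0,1].$$

*(c) Under the conditions of (b), for every algorithm $\mathsf A$ there is one choice of $\alpha$ for which*

$$R_{\mathrm{MADE}}(v)=\tilde O\big(R_{\mathsf A}(v)+S^2A\big)\qquad\text{for all }v\in[0,1].$$

Given a bound $v\ge v^\star$, the choice $\alpha=SA+\sqrt{SAKv}$ yields regret $\tilde O(\sqrt{SAKv}+S^2A)$. When $v^\star=0$, this is $\tilde O(S^2A)$, with no assumption on gaps.

Part (b) shows that prior information is necessary. Any algorithm with worst-case regret $\tilde O(\sqrt{SAK})$, including the minimax Bernstein methods, has $R_{\mathsf A}(0)+SA=\tilde\Omega(\sqrt{SAK})$.

**Remark 2.** With $\lambda=0$, part (a) also holds for unbounded nonnegative rewards, provided $V^\star\le1$. Rewards away from the optimal policy may then have infinite variance.

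### 4.2 The length of the buffer

**Theorem 3.** *Let $S\ge8$, $A\ge2$, $H\ge2\log_2S$, $K\ge S^7A$, and $1\le W\le K$. Put $F=K/(W+SA)$. Plain MADE with the mean backup satisfies*

$$\inf_{\tau>0,\ \lambda\ge0}\ \sup_{\mathrm{MDP}}\ \mathrm{Reg}=\tilde\Theta\Big(\sqrt{SAK}+SA\min\{F,\sqrt{HF}\}\Big).$$

For $W\le SA$, this is the Hoeffding rate $\min\{K,\sqrt{SAHK}\}$. Up to logarithms, it is the minimax rate exactly when $W+SA\gtrsim\min\{\sqrt{SAK},SAH\}$. The quantity $F$ measures how many times each pair can leave the buffer and then be revisited.

### 4.3 What counts cannot detect

Bernstein methods can be minimax optimal and, without retuning, have polylogarithmic regret in deterministic environments (Zhou et al., 2023). MADE does not share this property.

**Proposition 2.** *Consider the mean backup with a fixed tie-breaking order and any bonus $\psi(k,N,B)$ that is nonincreasing in $N$ and $B$. There are absolute constants $c,m_0>0$ such that, for every integer $m\in[m_0,K/4]$, one of the following holds: the regret exceeds $\sqrt m$ on a deterministic two-armed bandit, or it is at least $cK/\sqrt m$ on a stochastic one.*

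## 5 Non-linear function approximation

Let $\mathcal P$ be a finite class of outcome kernels containing $P$, on an arbitrary state space. Write $D^2(p,q)=\int(\sqrt p-\sqrt q)^2$, and let $\mathcal G$ consist of the functions $x\mapsto D^2(P'(\cdot\mid x),P''(\cdot\mid x))$ with $P',P''\in\mathcal P$. Define

$$\mathsf N(x;\mathcal D)=\min\Big\{|\mathcal D|,\ \inf_{g\in\mathcal G:\ g(x)\ge1/T}\frac{\sum_{y\in\mathcal D}g(y)}{g(x)}\Big\}.\tag{4}$$

Let $d_E$ be the $\ell_1$ eluder dimension of $\mathcal G$ at scale $1/(2T)$. This is the largest length of a sequence for which there are $\epsilon\ge1/(2T)$ and $g_i\in\mathcal G$ with $\sum_{j<i}g_i(x_j)\le\epsilon<g_i(x_i)$ for all $i$.

Put $\iota=\ln(2K^2|\mathcal P|)$. The *likelihood backup* is the Bellman operator of a maximum-likelihood model. The *ensemble backup* is the pointwise minimum of the Bellman operators of all models whose log-likelihood is within $\iota$ of the maximum.

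**Theorem 4.** *Formula (4) is a pseudo-count of dimension $d\le1+2(L+1)d_E$. Both backups are calibrated with $\beta=\beta'=21\iota$, and the ensemble backup is conservative. Consequently, with $\lambda=\tau^2/(8\beta)$:*

*(a) Plain MADE with the likelihood backup, $\tau=\sqrt{\beta/d}$, and $\max\{8\beta d,\min(dH,\sqrt{dK/\beta})\}\le W\le K$ has regret $\tilde O(\sqrt{dK\iota}+d\iota)$.*

*(b) Given $v>0$ with $v\ge v^\star$, MADE with the ensemble backup, $\tau=\sqrt{\beta v/d}$, and $\min\{K,dH/v\}\le W\le K$ has regret $\tilde O(\sqrt{dKv\iota}+d\iota)$.*

The proof is in Appendix C. In part (a), the agent plans in one fitted model with a reward bonus.

## 6 Related work

**Variance-dependent regret.** Zanette and Brunskill (2019) use the largest one-step variance in the MDP. Zhou et al. (2023) use the variance accumulated by the learner, or the largest variance of any policy. Zamir et al. (2026) obtain optimal variance-dependent bounds for infinite-horizon problems. These results need no prior variance bound. Theorem 2 uses $v^\star$, which can be far smaller, and determines the price of doing so. Its closest precedent is the best-arm variance bound of Wei and Luo (2018) for bandits. Our lower bound adapts the Pareto argument of Lattimore (2015).

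**Exploration without variances.** The closest work is EQO (Lee and Oh, 2025), which is minimax optimal in finite-horizon tabular MDPs with a bonus $c_k/N$, where $c_k$ grows like $\sqrt k$. Their analysis permits underestimation and charges it to the total variance, and we use that idea. For $W=K$ and $\lambda=0$, bonus (1) has their form. The averaging over time needed for shorter buffers, the buffer threshold, the non-linear guarantee, and the bound in terms of $v^\star$ go beyond their results.

Cassel et al. (2025) and Cassel and Rosenberg (2026) obtain optimism from order statistics of group means. We use such a statistic in the pessimistic direction, as is done with multiple critics in practice (Fujimoto et al., 2018), and leave exploration to the counts.

**Non-linear models.** Wang et al. (2025) obtain horizon-free, second-order regret from maximum likelihood by searching a confidence set for the most optimistic model. Their variance is that of the policies played. Their eluder dimension is measured relative to the true model and can be smaller than our pairwise one. Formula (4) is an inverse sensitivity in the spirit of Wang et al. (2020). The bucket argument in Lemma 2 adapts that of Russo and Van Roy (2013).

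## 7 Discussion

A recent count can replace a variance estimate for minimax exploration, provided the buffer is long enough. It cannot supply Bernstein's automatic adaptation to low noise. In return, a count bonus does not reward noise. Together with a conservative critic, this gives the optimal dependence on the variance of the optimal policy.

Our analysis assumes a fixed initial distribution and exact planning once per episode, and it measures the buffer in episodes. Computing (4) may be expensive. We do not prove that the neural novelty estimators used by Zhang et al. (2021) satisfy Definitions 1 and 2. We have also not optimized the additive term $S^2A$ or the lower bound on $K$ in Theorem 3.

## Appendix A. Regret analysis of Algorithm 1

We state two lemmas, deduce Theorem 1, and then prove the lemmas. Put $\Delta(s,a)=V^\star(s)-Q^\star(s,a)$, so that $J^\star-J(\pi)=\mathbb E^\pi\sum_t\Delta(x_t)$. In upper bounds, division by a count smaller than 1 is read as $+\infty$.

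**Lemma 1.** *Let $Q$ take values in $[0,\infty]$, let $V=\min\{1,\max_aQ\}$, and let $\hat\pi$ be greedy for $Q$. Let $\zeta$ and $z$ take values in $[0,\infty]$.*

*(a) If $Q\ge\mathcal TV-\omega_V-\zeta$ wherever $Q<1$, then for every $\pi$,*

$$\mathbb E_\rho(V^\star-V)_+\le e\,\mathbb E^\pi\sum_t(\Delta+\zeta)(x_t).$$

*(b) If $Q\le\mathcal TV+\omega_V+z$ everywhere, then*

$$J^\star-J(\hat\pi)\le e\,\mathbb E_\rho(V^\star-V)_++14\,\mathbb E^{\hat\pi}\min\Big\{1,\sum_tz(x_t)\Big\}.$$

*(c) From any initial state, every policy satisfies $\mathbb E^\pi\sum_t\sigma^2(x_t)\le3$.*

**Lemma 2.** *Let $E_1,E_2,\dots$ be at most $K$ multisets, each of size at most $\bar H$. Put $C_k(x)=\mathsf N(x;E_1\uplus\dots\uplus E_{k-1})$. For all $\alpha,\mu>0$,*

$$\sum_k\min\Big\{1,\sum_{x\in E_k}\frac{\alpha}{C_k(x)}\Big\}=O\big((1+\alpha)dL\big),\tag{5}$$

$$\sum_k\sum_{x\in E_k}\frac1{\mu+C_k(x)}=O\big((1+\bar H/\mu)dL\big).\tag{6}$$

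*Moreover, on the length event, every pair $x$ satisfies*

$$\sum_{k\le K:\ N_k(x)\ge1}\frac{B_k(x)}{N_k(x)}\le WL.\tag{7}$$

### A.1 Proof of Theorem 1

Failure of calibration or of the length event contributes $O(1)$ to each expectation below, because each episode contributes at most a constant.

**Step 1: underestimation.** Define

$$\theta_k(x)=\frac\beta\tau\sqrt{\frac{B_k(x)}{WN_k(x)}}$$

if $N_k(x)\ge1$, and $\theta_k(x)=0$ otherwise. We claim that, wherever $N_k\ge1$,

$$\sigma\sqrt{\beta/N_k}-b_k/2\le\theta_k\sigma^2.\tag{8}$$

If $B_k/W\le\lambda$, then $b_k/2\ge\tau/\sqrt{8\lambda N_k}=\sqrt{\beta/N_k}$, and the left side is nonpositive. Otherwise $b_k/2\ge\tau\sqrt{W/(8N_kB_k)}$, and (8) follows from $u-w\le u^2/(4w)$.

Wherever $Q_k<1$, we have $N_k\ge1$ and $b_k^+<1$. Hence $b_k^+\ge b_k/2+\beta'/N_k$ there. By (2) and (8), Lemma 1(a) applies with $\zeta=\theta_k\sigma^2$.

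By (7) and Cauchy–Schwarz, every pair satisfies

$$\sum_{k\le K}\theta_k(x)^2\le\frac{\beta^2L}{\tau^2},\qquad\sum_{k\in I}\theta_k(x)\le\frac\beta\tau\sqrt{nL}.\tag{9}$$

The expectation in Lemma 1(a) is over a fresh episode of $\pi$, whose law does not depend on $k$. We may therefore sum over $k$ inside it, which gives

$$\sum_{k\in I}\mathbb E_\rho(V^\star-V_k)_+\le en\big(J^\star-J(\pi)\big)+\frac{e\beta v(\pi)}\tau\sqrt{nL}.\tag{10}$$

**Step 2: overestimation.** Lemma 1(b) applies with

$$z_k=b_k+3\beta'/N_k+\sigma\sqrt{\beta/N_k},$$

where the last term is omitted for a conservative backup. Let $x_{k,t}$ be the pairs visited in episode $k$. For nonnegative functions $f=(f_k)$, write

$$\Sigma(f)=\sum_{k\in I}\min\Big\{1,\sum_tf_k(x_{k,t})\Big\}.$$

Since $z_k$ and $\pi_k$ are determined before episode $k$, it remains to bound $\mathbb E\Sigma(z)$. The functional $\Sigma$ is subadditive, and (5) gives $\Sigma(3\beta'/N)=\tilde O(\beta'd)$.

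For any $\alpha>0$, we have $\sigma\sqrt{\beta/N}\le\alpha/N+\beta\sigma^2/\alpha$. By (5) and Lemma 1(c), this term contributes $O((1+\alpha)dL+\beta n/\alpha)$ in expectation. The best $\alpha$ gives $\tilde O(d+\sqrt{\beta dn})$.

**Step 3: the sum of bonuses.** For any $\alpha>0$,

$$b_k\le\frac\alpha{N_k}+\frac{\tau^2W}{\alpha(\lambda W+B_k)}.$$

The first term contributes $O((1+\alpha)dL)$. For the second, split $I$ into at most $1+n/W$ blocks of at most $W$ consecutive episodes. Within a block, $B_k$ is at least the pseudo-count computed from the earlier episodes of that block. We obtain three bounds.

- Drop $\lambda W$ and apply (5) in each block. The contribution is $O((1+n/W)(1+\tau^2W/\alpha)dL)$. Taking $\alpha=\tau\sqrt{n+W}$ gives

$$\Sigma(b)=\tilde O\big(d+\tau d\sqrt{n+W}+dn/W\big).\tag{11}$$

- Apply (6) in each block with $\mu=\lambda W$. The contribution is $O((1+n/W)(\tau^2W+8\beta\bar H)dL/\alpha)$. For $n\ge W$, the best $\alpha$ gives

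$$\Sigma(b)=\tilde O\big(d+\tau d\sqrt n+d\sqrt{\beta Hn/W}\big).\tag{12}$$

- Drop $B_k$. The contribution is at most $8\beta n\bar H/\alpha$. Since also $\Sigma(b)\le n$, this gives

$$\Sigma(b)=\tilde O\big(d+\min\{n,\sqrt{\beta dHn}\}\big).\tag{13}$$

If $W\ge d$, then $n/W\le2F$, and we use the better of (11) and (12). Bound (11) suffices when $n<W$. If $W<d$, then $n\le2dF$, and we use (13). In all cases,

$$\Sigma(b)=\tilde O\big(d+\tau d\sqrt{n+W}+d\min\{F,\sqrt{\beta HF}\}\big).$$

Combining this with Step 2, (10), Lemma 1(b), and $e^2<8$ proves the theorem. ∎

### A.2 Proof of Lemma 1

Let $G=V-V^\star\in[-1,1]$. For a random variable $X\in[-1,1]$, the inequality $e^u\ge1+u+u^2/4$ for $u\ge-2$ gives

$$\ln\mathbb Ee^X\ge\mathbb EX+\ln\big(1+\mathrm{Var}(X)/4\big)\ge\mathbb EX+\mathrm{Var}(X)/5.$$

Also $e^{\gamma u}\le1+\gamma(e^u-1)$. Thus, for $U=\pm G$,

$$\exp(\gamma PU+\omega_V)\le1+\gamma P(e^U-1).\tag{14}$$

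(a) Put $f=e^{-G}-1$ and $x=(s,\pi(s))$. If $Q(x)\ge1$, then $V(s)=1$ and $f(s)\le0$. Otherwise $V(s)\ge Q(x)$, so

$$-G(s)-(\Delta+\zeta)(x)\le-\gamma PG(x)+\omega_V(x).$$

Exponentiating, and using (14) and $e^{-u}\ge1-u$, gives $f(s)\le e(\Delta+\zeta)(x)+\gamma Pf(x)$. In both cases,

$$f_+(s)\le e(\Delta+\zeta)(x)+\gamma Pf_+(x).$$

Iterate this inequality and use $(-G)_+\le f_+$.

(b) Now put $f=e^G-1$ and $x=(s,\hat\pi(s))$. Since $V(s)\le Q(x)$, we have $G(s)+\Delta(x)-z(x)\le\gamma PG(x)+\omega_V(x)$. By (14), $e^{G(s)}(1+\Delta(x)-z(x))\le1+\gamma Pf(x)$. Hence

$$\Delta(x)/e\le ez(x)+\gamma Pf(x)-f(s).$$

Let $Y=\mathbb E^{\hat\pi}\min\{1,\sum_tz(x_t)\}$. Stop just before the first step that would take the running sum of $z$ above 1. Such a step occurs with probability at most $Y$. Sum the last inequality up to this stopping time or the end of the episode, and take expectations. The terms in $f$ telescope. Since $f\le e-1$ and $-f\le(-G)_+$,

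$$\mathbb E\sum_{t\text{ before stopping}}\Delta(x_t)\le e^2Y+e(e-1)Y+e\,\mathbb E_\rho(-G)_+.$$

The remaining steps contribute at most $Y$, because $V^\star-V^{\hat\pi}\le1$. Finally, $2e^2-e+1<14$.

(c) Expanding the square gives

$$\sigma^2(x)\le3\,\mathbb E_xr+\gamma P\big((V^\star)^2\big)(x)-V^\star(s)^2+2\Delta(x).$$

The expected sum from $s$ is therefore at most $3V^\pi(s)+2(V^\star-V^\pi)(s)\le3$. ∎

### A.3 Proof of Lemma 2

Let $c_{k,m}$ be the number of points $x\in E_k$ with $C_k(x)<m$. We claim that, for integers $m,p\ge1$,

$$\sum_k\min\{p,c_{k,m}\}\le(m+p)d.\tag{15}$$

Select $\min\{p,c_{k,m}\}$ such points from each $E_k$ and place them, in order, into $m+p$ buckets. When $x\in E_k$ is placed, at least $m$ buckets contain only points from earlier multisets. By superadditivity, their pseudo-counts at $x$ sum to less than $m$. Put $x$ into one whose pseudo-count at $x$ is less than 1. By Definition 1, no bucket receives more than $d$ points. This proves (15).

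For (5), at most $2d$ multisets contain a point with $C_k<1$. For each of the at most $L$ relevant values $m=2,4,\dots$, the points with $C_k\in[m/2,m)$ contribute at most

$$\sum_k(1+2\alpha)\frac{\min\{m,c_{k,m}\}}m\le2(1+2\alpha)d.$$

For (6), take $p=\bar H$. Points with $C_k<1$ contribute at most $(1+\bar H)d/\mu$. Each dyadic class contributes at most $(m+\bar H)d/(\mu+m/2)\le2d+\bar Hd/\mu$.

For (7), superadditivity gives $B_k\le N_k-N_{k-W}$, where $N_j=0$ for $j\le1$. Fix a residue class of $k$ modulo $W$. Its first term in (7) is at most 1, and each later term is at most $\ln(N_k/N_{k-W})$. The class therefore contributes at most $1+\ln T\le L$. ∎

## Appendix B. Proofs for the tabular study

Suppose the range of $f$ lies in an interval of length $\ell$. Then

$$|\mathbb E_qf-\mathbb E_pf|\le2\sqrt{\mathrm{Var}_p(f)}\,D(p,q)+\ell D^2(p,q).\tag{16}$$

To see this, center $f$ under $p$, write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$, and apply Cauchy–Schwarz.

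### B.1 Proof of Proposition 1

Draw in advance an i.i.d. sequence of outcomes for each pair. Apply Bernstein's inequality to $r+\gamma V^\star(s')$ and to each next-state indicator, with a union bound over pairs and sample sizes $N\le T$. For the indicators, use $(\sqrt q-\sqrt p)^2\le\min\{|q-p|,(q-p)^2/p\}$. With probability at least $1-1/(2K^2)$, for some $\beta=O(\log(SAT))$, the mean backup and the empirical next-state law $\widehat P$ satisfy

$$|\widehat{\mathcal T}V^\star-\mathcal TV^\star|\le\sigma\sqrt{\beta/N}+\beta/N,\qquad D^2(\widehat P,P)\le S\beta/N.\tag{17}$$

By (16), $|\gamma(\widehat P-P)(V-V^\star)|\le\omega_V+7D^2$. On the length event, this proves (2) with $\beta'=8S\beta$.

For the min-of-means backup, the case $N<M$ is covered by taking $\beta'\ge2M$, since $0\le\mathcal TV\le2$. Otherwise every group has at least $N/(2M)$ outcomes. Applying the preceding argument to every group proves calibration with $\beta=\tilde O(1)$ and $\beta'=\tilde O(S)$.

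For conservativeness we use Feige's inequality (Feige, 2006, Theorem 1): if $X$ is a sum of independent nonnegative variables, each of mean at most 1, then $\Pr(X<\mathbb EX+1)\ge1/13$.

The targets $r+\gamma V^\star(s')$ have mean $Q^\star(x)\le1$. For fixed $x$ and $N\ge M$, the groups are independent. So, except with probability $(12/13)^M$, some group has average target at most $Q^\star(x)+2M/N$. A large enough $M=\Theta(\log(SAT))$ makes the union bound over $x$ and $N\le T$ cost at most $1/(2K^2)$. By (16), the backup of that group is at most $\mathcal TV+\omega_V+\tilde O(S)/N$ for every $V$. The same bound holds for the minimum. ∎

### B.2 Proof of Theorem 2 and Remark 2

Part (a) is Theorem 1 with $\pi=\pi^\star$, since $SA\cdot F\le SAK/W\le\alpha$.

For Remark 2, the proof needs only conservativeness and the lower deviation in (2). Feige's inequality permits unbounded variables. The lower deviation follows from the one-sided Bernstein inequality, since $Q^\star-r-\gamma V^\star(s')\le1$. The bound $\sigma\le1$ was used only when $B_k/W\le\lambda$. For $\lambda=0$, the bonus is infinite in that case, so Lemma 1(a) imposes no condition. Finally, (11) holds with $\lambda=0$.

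For (b), let $h=\lfloor\log_2S\rfloor-1$ and take a deterministic binary tree of depth $h$, started at its root. At internal nodes, the first action goes left, the others go right, and rewards are zero. There are $m=2^hA$ leaf pairs, with $\max\{8,SA/4\}\le m\le SA$. The assumption on $H$ gives $\gamma^{h+1}\ge1/2$. An episode reaches a leaf with probability $q=\gamma^h\ge1/2$. Each leaf pair pays a reward and terminates.

For $v>0$, put

$$\alpha=R_{\mathsf A}(0)+SA,\qquad p=v/2,\qquad\epsilon=\frac{(m-1)p}{512\alpha}.$$

In the first MDP, one leaf pair pays $p$ deterministically and the others pay $\mathrm{Bernoulli}(p-\epsilon)$. Here $v^\star=0$. Hence some noisy pair $x$ has a number of visits $n_x$ satisfying

$$\mathbb E_0n_x\le\frac{\min\{qK,\alpha/\epsilon\}}{m-1}.$$

In the second MDP, change the reward at $x$ to $\mathrm{Bernoulli}(p+\epsilon)$. Then $v^\star\le p+\epsilon\le v$. The KL divergence from the first law of the history to the second is at most $16\epsilon^2\,\mathbb E_0n_x/p\le1/32$. By Pinsker's inequality,

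$$\mathbb E_1n_x\le qK/7+K/8\le qK/2.$$

The regret in the second MDP is at least $\epsilon(qK-\mathbb E_1n_x)\ge\epsilon K/4$, which proves (b).

For (c), use this same $\alpha$ in (a), together with (b) and $R_{\mathsf A}(v)\ge R_{\mathsf A}(0)$. ∎

### B.3 Upper bound in Theorem 3

Take $\beta$ from (17), $\tau^2=\max\{\beta/(SA),32\beta^2/W\}$, and $\lambda=\tau^2/(8\beta)$. By (3), $b_k<1$ implies $b_k\ge4\beta/N_k$. Since plain MADE omits the term $2\beta'/N_k$, we need a replacement for Step 1 of Appendix A.1. Work on the length event and the event (17).

Put $\kappa=1/(10S)$ and

$$Z_k(s)=\mathbb E^{\pi^\star}\Big[\sum_t(\theta_k\sigma^2)(x_t)\ \Big|\ s_0=s\Big].$$

By Cauchy–Schwarz, Lemma 1(c), and (9), we have $\sum_kZ_k(s)^2\le9\beta^2L/\tau^2\le9\beta SAL$ for every $s$. Thus only $\tilde O(S^4A)$ episodes have $\max_sZ_k(s)>\kappa$. Charge regret 1 to each of them.

Fix any other episode and drop the index $k$. Let $\varphi(u)=2u-u^2/(2\kappa)$ and $\Phi=\varphi(Z)$. On $[0,\kappa]$, the function $\varphi$ is concave, its slope lies in $[1,2]$, and $\varphi(0)=0$. At $x=(s,\pi^\star(s))$, the identity $Z(s)=\theta\sigma^2+\gamma PZ$ gives

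$$\Phi(s)\ge\theta\sigma^2+\varphi(\gamma PZ)\ge\theta\sigma^2+\gamma P\Phi+\frac{\mathrm{Var}_x(\gamma Z)}{2\kappa}\ge\theta\sigma^2+\gamma P\Phi+\frac{\mathrm{Var}_x(\gamma\Phi)}{8\kappa}.$$

If $N(x)\ge1$, then (16) and (17) give

$$\gamma(\widehat P-P)\Phi\le\frac{\mathrm{Var}_x(\gamma\Phi)}{8\kappa}+10\kappa D^2\le\frac{\mathrm{Var}_x(\gamma\Phi)}{8\kappa}+\frac\beta N.$$

Let $\underline V=(V^\star-\Phi)_+$. If $N(x)\ge1$ and $b(x)<1$, these inequalities and (17) imply

$$\widehat{\mathcal T}\underline V(x)+b(x)\ge V^\star(s)-\Phi(s)+\theta\sigma^2-\sigma\sqrt{\beta/N}-2\beta/N+b\ge V^\star(s)-\Phi(s).$$

The last step uses (8) and $b\ge4\beta/N$. If $N(x)=0$ or $b(x)\ge1$, the planning operator returns 1 at $s$.

The planning operator is nonnegative, so it maps $\underline V$ to a function at least $\underline V$. It is also a monotone contraction. Therefore $V_k\ge\underline V\ge V^\star-2Z_k$. By (9), the total underestimation in these episodes is $O(\beta\sqrt{KL}/\tau)=\tilde O(\sqrt{SAK})$.

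Steps 2 and 3 of Appendix A.1 are unchanged. If $W\ge32\beta SA$, use (11) and (12) with $\tau^2=\beta/(SA)$. Otherwise use (13) and $F\ge K/(33\beta SA)$. The regret is

$$\tilde O\big(\sqrt{SAK}+SA\min\{F,\sqrt{HF}\}+S^4A\big),$$

and the last term is absorbed because $K\ge S^7A$. ∎

### B.4 Lower bound in Theorem 3

Theorem 2(b) with $v=1$ gives the term $\sqrt{SAK}$. For the other term, we distinguish two cases.

**Case 1: $\lambda>0$ and $\tau/\sqrt\lambda\le1/8$.** Take one state at which all actions terminate. One action pays $\mathrm{Bernoulli}(1/2)$ and the others pay $1/4$. With probability $1/2$, the first outcome of the best action is zero. Its index is then at most $1/8$ forever, so it is never tried again. The regret is at least $(K-1)/8$, which suffices because $SA\cdot F\le K$.

**Case 2: all other parameters.** Now $b_k\ge1/(8\sqrt{N_k})$ wherever $B_k=0$. Use the tree of Appendix B.2, but make every leaf action a self-loop with zero reward. Add an initial state with one *safe* action, which pays

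$$\eta=\tfrac14\min\{1,\sqrt{H/F}\}$$

and terminates. Its other actions enter the tree with zero reward. Since $\pi_k$ is stationary, each episode uses at most one leaf pair.

Let $X$ count the episodes that do not take the safe action, and let $Y$ count all steps at leaves. Then $\mathrm{Reg}=\eta\,\mathbb EX$ and $\mathbb EY\le H\,\mathbb EX$.

Put $E=mF/100\le K/100$, and suppose $\mathbb EX<E/3$. By Markov's inequality, some realization has $X\le E$ and $Y\le HE$. Fix it. Fewer than $m/4$ leaf pairs have final count above $HF/25$. Each episode lies in at most $W$ buffers. So the number of episodes whose buffer contains at least $\min\{m,W\}/4$ unsafe episodes is at most

$$\frac{4XW}{\min\{m,W\}}\le\frac K{25}.$$

Consider any other episode $k$ with $k-1\ge K/2$. Some leaf pair has $B_k=0$ and $N_k\le HF/25$. Its leaf has value

$$V_k\ge\min\{1,Hb_k\}\ge\min\big\{1,\tfrac58\sqrt{H/F}\big\}.$$

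Every pair on the path to that leaf is either unvisited or estimated exactly. Since $\gamma^{h+1}\ge1/2$, it follows that $\gamma V_k(\text{root})>\eta$.

At the initial state, the safe action has been taken more often than any other, both overall and in the buffer. For the buffer, this holds because it contains at least $W/2$ episodes, fewer than $W/4$ of them unsafe. The bonus of the safe action is therefore finite and no larger than the others. Hence episode $k$ is unsafe.

There are at least $K/3-K/25>E$ such episodes, a contradiction. Thus $\mathbb EX\ge E/3$, and

$$\mathrm{Reg}\ge\frac m{1200}\min\{F,\sqrt{HF}\}.\qquad\blacksquare$$

### B.5 Proof of Proposition 2

Put $\eta=m^{-1/2}$, and let arm 1 always pay $1/2$. In the deterministic instance, arm 2 pays $1/2-\eta$. If the regret there is at most $\sqrt m$, then arm 2 is pulled at most $m$ times.

In the stochastic instance, arm 2 pays $\mathrm{Bernoulli}(1/2+\eta)$. For large $m$, the following event has probability bounded below by a constant: for every $j\in[m,3m]$, the mean of the first $j$ outcomes of arm 2 is at most $1/2-\eta$. Indeed, by the central limit theorem, the centered sum at time $m$ is below $-8\sqrt m$ with constant probability. Independently, by Kolmogorov's inequality, it moves by less than $2\sqrt m$ over the next $2m$ steps with probability at least $7/8$.

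Work on this event, and mark the counts of the stochastic run with primes. Call a pull of arm 2 in that run *late* if its count before the pull lies in $[m,3m]$. Suppose a late pull occurs in an episode $k$ in which the deterministic run pulls arm 1. Then $B_k'(2)<B_k(2)$. Otherwise, in the stochastic run, arm 2 would have a mean no larger and counts no smaller than in the deterministic run, and arm 1 would have counts no larger. Arm 1 would then be chosen in both runs.

Split time into blocks of $W$ episodes, and consider the last such disagreement $k$ in a block, if there is one. The late pulls in the block up to $k$ number at most $B_k'(2)+1\le B_k(2)$. Every subsequent late pull in the block is matched by the deterministic run. So the late pulls in a block number at most the deterministic pulls of arm 2 in that block and the previous one.

There are thus at most $2m$ late pulls, and arm 2 is pulled at most $3m$ times. The regret on this event is at least $\eta(K-3m)\ge K/(4\sqrt m)$. ∎

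## Appendix C. Proof of Theorem 4

**Dimension.** Formula (4) is an infimum of nonnegative additive functions of $\mathcal D$, so it is superadditive. Consider a sequence as in Definition 1. For each $i\ge2$, there is $g_i\in\mathcal G$ with $g_i(x_i)\in[1/T,2]$ and $\sum_{j<i}g_i(x_j)<g_i(x_i)$.

Group these indices into at most $L+1$ dyadic classes $g_i(x_i)\in(\epsilon,2\epsilon]$. Within a class, place the points in order into two buckets. The values of $g_i$ on all earlier points sum to less than $2\epsilon$, so we can put $x_i$ into a bucket on which they sum to at most $\epsilon$. Each bucket then has at most $d_E$ points. This gives $d\le1+2(L+1)d_E$.

**Calibration.** Let $\ell_k$ be the log-likelihood of the data before episode $k$. For $P'\in\mathcal P$, let $\Lambda_i$ be its likelihood ratio against $P$ at the $i$-th outcome, and let $D_i^2=D^2(P'(\cdot\mid x_i),P(\cdot\mid x_i))$. Both $\prod_i\Lambda_i$ and $\prod_i\sqrt{\Lambda_i}\,e^{D_i^2/2}$ are nonnegative supermartingales. By Ville's inequality and a union bound, with probability at least $1-K^{-2}$, for all $k$ and $P'$,

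$$\ell_k(P')\le\ell_k(P)+\iota,\qquad\sum_iD_i^2\le\ell_k(P)-\ell_k(P')+2\iota.$$

The first inequality puts $P$ in the ensemble, so the ensemble backup never exceeds $\mathcal TV$. The second gives $\sum_iD_i^2\le3\iota$ for every ensemble member, including the maximum-likelihood model.

On the length event, $N_k\le T$. Definition (4) then implies $D^2(P'(\cdot\mid x),P(\cdot\mid x))\le3\iota/N_k(x)$. Apply (16) to $r+\gamma V(s')$, whose standard deviation is at most $\sigma+\sqrt{5\omega_V}$. The backup error of each member is at most

$$2\sigma D+\omega_V+7D^2.$$

This proves (2) with $\beta=\beta'=21\iota$ for both backups. Parts (a) and (b) follow by substituting the stated parameters into Theorem 1, using Remark 1 for (a). ∎
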